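\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\N}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\e}{\mathbf e}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\slope}{sl}

\begin{document}

\title[AF embeddings of noncommutative tori]{AF embeddings and sharp rates for the computation of spectra in noncommutative tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

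\begin{abstract}
Let $A_\Theta$ be a noncommutative torus of any dimension $d$, with arbitrary parameter $\Theta$. We determine, up to constants depending only on $d$, the least size of unitary matrices which reproduce the spectra of all self-adjoint matrix polynomials in the generators with error at most $\varepsilon$ times a Lipschitz constant. It is $\varepsilon^{-d/2}$ times the square root of an explicit lattice point count. We also construct AF embeddings $A_\Theta\subset\overline{\bigcup F_n}$ in which every $F_n$ has, up to such a constant, the least rank compatible with its distance to the generators. This extends the quantitative part of the Pimsner-Voiculescu embedding to all noncommutative tori. The accuracies must form a sufficiently sparse sequence; at the cost of a squared logarithm in the rank, one embedding serves all accuracies.
\end{abstract}

\maketitle

\section{Introduction}

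Suppose that one wants the spectrum of a magnetic Laplacian on $\Z^d$, or of a Schr\"odinger operator with several incommensurate frequencies, and is only prepared to diagonalize a finite matrix. Which matrix should be used, and how large must it be? Such operators are built from unitaries satisfying
$$U_jU_k=e^{2\pi\ii\Theta_{jk}}U_kU_j\qquad(1\le j,k\le d),$$
where $\Theta$ is a real antisymmetric matrix. The universal C$^*$-algebra of these relations is the noncommutative torus $A_\Theta$.

For irrational rotation algebras, Brown \cite{B} found an answer in the AF embedding of Pimsner and Voiculescu \cite{PV}. If $p_n/q_n$ are the convergents of the angle, that embedding places the generators within $O(1/q_{n-1})$ of $M_{q_{n-1}}\oplus M_{q_n}$, and spectra are approximated at the same rate. Brown showed that the rate is sharp when the partial quotients are bounded. He also pointed out that a large partial quotient may leave no model of usable size, and that general AF embedding theorems are of little help in finding matrices.

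By now the existence of embeddings is well understood. Simple noncommutative tori are A$\T$ algebras \cite{EE,Bo,Ph}, and every $A_\Theta$ is AF-embeddable, for instance by \cite{S1}; see also \cite{S2}. Matrix algebras converge to $A_\Theta$ in quantum Gromov-Hausdorff distances \cite{La,JRZ}, and the generators can be made to depend on $\Theta$ in a $\frac12$-H\"older way \cite{HR,Ga,GPSS}. As far as we know, the least size of a matrix model has not been determined, and no AF embedding with a sharp rate has been constructed for general $\Theta$ with $d\ge3$.

Both problems are governed by one function. For $R\ge1$ put
\begin{gather*}
\nu(R)=\#\{(m,k)\in\Z^d\times\Z^d:\ |m|_\infty\le R,\ |k-\Theta m|_\infty\le1/R\},\\
\N(R)=R^{d/2}\sqrt{\nu(R)} .
\end{gather*}
The rank of a finite dimensional C$^*$-algebra is the sum of the sizes of its matrix summands.

\medskip
{\noindent\bf Main results}: The following hold for every $\Theta$, with constants depending only on $d$.
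\begin{enumerate}
\item If $R_n$ grows fast enough, namely $\N(R_{n+1})\ge C\nu(R_n)\N(R_n)$, then $A_\Theta$ embeds in an AF algebra $\overline{\bigcup F_n}$ with $\dist(U_j,F_n)\le C/R_n$ and $\operatorname{rank}F_n\le C\N(R_n)$ (Theorem \ref{thm:AF}).
\item A single embedding gives accuracy $C/R$ for every $R\ge1$, with rank at most $C\N(R)\log^2(2\max_{r\le R}\nu(r))$ (Corollary \ref{cor:all}).
\item The least size of unitary matrices which give the spectra of all self-adjoint matrix polynomials in the generators to accuracy $1/R$, in the sense of Definition \ref{def:approx}, is comparable to $\N(R)$. It is attained by generalized clock and shift matrices. In particular the ranks in (1) are optimal up to a constant (Theorems \ref{thm:upper} and \ref{thm:lower}).
\end{enumerate}
We do not know whether the logarithm in (2) is needed.

\medskip
The main difficulty is to nest the models, that is, to show that a fine model is close to a direct sum of coarse ones. For $d=2$ the recursion $q_{n+1}=a_{n+1}q_n+q_{n-1}$ says how to do this. In its place we prove a uniqueness theorem. We regard matrix models as holonomies of vector bundles over a torus, as in \cite{CGM}. Among bundles of the right size and curvature which are almost invariant under translations and flat twists, the K-theory class determines the connection to the required accuracy, after a fixed amplification. Nesting then becomes a problem about sums of lattice points.

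In section 2 we replace continued fractions by reduction theory for $O(d,d;\Z)$, a group whose relevance to noncommutative tori was discovered by Rieffel and Schwarz \cite{RS}.

In section 3 we introduce the bundles, and in section 4 we prove the existence and uniqueness theorems for them.

In section 5 we construct the AF embeddings.

Section 6 treats spectra and sharpness. Its two theorems use only section 2.

\section{Preliminaries}

Constants $C,c>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$ unless we say otherwise. We write $\e(t)=e^{2\pi\ii t}$. A {\em $\Theta$-tuple} is a family of unitaries with $X_jX_k=\e(\Theta_{jk})X_kX_j$. Its monomials $X(m)$ are normalized so that $X(m)X(m')=\e(\frac12m\cdot\Theta m')X(m+m')$.

\begin{lem}\label{lem:N}
We have $R^{d/2}\le\N(R)\lesssim R^d$, and $\N(R)\lesssim\N(R')\lesssim(R'/R)^d\N(R)$ for $1\le R\le R'$.
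\end{lem}

\begin{proof}
Each of the boxes defining $\nu(R)$ and $\nu(R')$ is covered by $O((R'/R)^d)$ translates of one half of the other. A translate of half a box contains no more lattice points than the box. So $\nu(R)/\nu(R')$ and its inverse are $O((R'/R)^d)$. Also $\nu\ge1$ and $\nu(1)\le9^d$.
\end{proof}

On $\R^r\oplus\R^r$ let $Q((x,y),(x',y'))=x\cdot y'+x'\cdot y$. A basis $v_1,\dots,v_r$, $v_1',\dots,v_r'$ is {\em hyperbolic} if $Q(v_j,v_k')=\delta_{jk}$ and $Q(v_j,v_k)=Q(v_j',v_k')=0$. The next lemma is a case of classical reduction theory.

\begin{lem}\label{lem:red}
If a lattice $\Lambda\subset\R^{2r}$ has a hyperbolic basis, then it has one with $|v_j|\le C_r/\ell_j$ and $|v_j'|\le C_r\ell_j$ for some positive integers $\ell_j$.
\end{lem}

\begin{proof}
The covolume of $\Lambda$ is $1$. If there is no nonzero vector of length less than $1$, then $\Lambda$ has a bounded basis. Its Gram matrix for $Q$ is one of finitely many integer matrices, so a bounded change of basis makes it hyperbolic. Take $\ell_j=1$.

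Otherwise let $v_1$ be a shortest vector. The integer $Q(v_1,v_1)$ has modulus less than $1$, so it vanishes. Let $\bar v_1$ be $v_1$ with its two components exchanged. The Euclidean complement $\{v_1,\bar v_1\}^\perp$, with its two forms, is a copy of $\R^{2r-2}$. The projection of $\Lambda\cap\bar v_1^\perp$ to it is even and unimodular for $Q$, hence has a hyperbolic basis \cite[Chapter V]{Se}. By induction choose one, $\tilde v_j,\tilde v_j'$ $(j\ge2)$, as in the statement. Lift it to vectors $v_j=\tilde v_j+t_jv_1$, $v_j'=\tilde v_j'+t_j'v_1$ of $\Lambda$ with $|t_j|,|t_j'|\le\frac12$. Since $v_1$ is shortest, lifting at most doubles lengths, and $\ell_j\le C_r/|v_1|$.

The $Q$-complement of these lifts in $\Lambda$ is even and unimodular of rank two, so it contains a vector $v_1'$ completing the hyperbolic basis. Solving for it gives
$$v_1'=|v_1|^{-2}\bar v_1-\sum_j(t_j'\tilde v_j+t_j\tilde v_j')-\Big(\sum_jt_jt_j'\Big)v_1 .$$
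Thus $|v_1'|\le C_r/|v_1|$, and we take $\ell_1=\lceil1/|v_1|\rceil$.
\end{proof}

Fix $\Theta$ and $R\ge1$. The map $(m,k)\mapsto(m/R,R(k-\Theta m))$ preserves $Q$. Applying the lemma to the image of $\Z^{2d}$, we get a hyperbolic basis $v_j=(a_j,b_j)$, $v_j'$ of $\Z^{2d}$ such that the images $\hat v_j$, $\hat v_j'$ of $\ell_jv_j$, $v_j'/\ell_j$ are bounded. They form a basis of determinant $\pm1$. Hence
\begin{equation}\label{eq:short}
|a_j|\lesssim R/\ell_j,\qquad|b_j-\Theta a_j|\lesssim1/(R\ell_j),\qquad\ell_1\cdots\ell_d\asymp\nu(R).
\end{equation}

To remove a parity obstruction we add a dummy coordinate. Put $D=d+1$, extend $\Theta$ by zero, and let
$$\Delta=\operatorname{diag}(R,\dots,R,1),\qquad\ell_D=1.$$
Complete the basis by the two new coordinate vectors $v_D=\hat v_D$ and $v_D'=\hat v_D'$, in an order chosen below. The map above becomes $(m,k)\mapsto(\Delta^{-1}m,\Delta(k-\Theta m))$.

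For a rational antisymmetric $D\times D$ matrix $\Phi$ put
$$L_\Phi=\{m\in\Z^D:\Phi m\in\Z^D\},\quad q_\Phi=[\Z^D:L_\Phi]^{1/2},\quad\Gamma_\Phi=\Z^D+\Phi\Z^D .$$
It is standard that an irreducible $\Phi$-tuple $u$ acts on $\mathbb C^{q_\Phi}$, that $u(m)$ is scalar for $m\in L_\Phi$, and that one $u(m)$ from each class modulo $L_\Phi$ gives a basis of $M_{q_\Phi}$. These are the generalized clock and shift matrices. Call $\Phi$ {\em $\kappa$-good} if
$$\|\Delta(\Phi-\Theta)\Delta\|\le\kappa,\qquad q_\Phi\le\kappa\N(R),\qquad\Delta\Gamma_\Phi\text{ is $\kappa$-dense in }\R^D .$$
Good matrices play the role of convergents.

\begin{lem}\label{lem:good}
\begin{enumerate}
\item There are a $C$-good $\Phi$ with $q_\Phi\asymp\N(R)$ and a hyperbolic basis $(a_j,b_j)$, $(c_j,\Phi c_j)$ of $\Z^{2D}$ such that, with $\gamma_j=b_j-\Phi a_j$,
$$|\Delta^{-1}a_j|\lesssim1/\ell_j,\quad|\Delta\gamma_j|\lesssim1/\ell_j,\quad|\Delta^{-1}c_j|\lesssim\ell_j,\quad\gamma_j\cdot c_k=\delta_{jk}.$$
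\item For $\kappa,\delta>0$ there is $\kappa'=\kappa'(d,\kappa,\delta)$ such that every antisymmetric $Z$ with $\|Z\|\le\kappa$ is within $\delta$ of $\Delta(\Phi'-\Theta)\Delta$ for some $\kappa'$-good $\Phi'$.
\end{enumerate}
\end{lem}

\begin{proof}
The maximal isotropic subspaces of $\R^{2D}$ form a manifold with two components. Exchanging $v_D$ and $v_D'$ moves the span of the $\hat v_j'$ from one to the other, so we may assume that it lies in the component of $\R^D\oplus0$. In this component the graphs $\{(x,Zx)\}$ of antisymmetric matrices form a dense open set. So do the spaces
$$\Pi_\beta=\operatorname{span}\Big\{\hat v_j'+\sum_k\beta_{jk}\hat v_k:\ 1\le j\le D\Big\},\qquad\beta\text{ antisymmetric}.$$
The space $\Pi_\beta$ is a graph unless a certain nonzero polynomial vanishes at $\beta$. Hence it is a graph for some integral $\beta$. By density, it is the graph of a matrix within $\delta$ of a prescribed $Z$ for some rational $\beta$. These are open conditions, and the bases $(\hat v_j,\hat v_j')$ and the matrices $Z$ range over compact sets. Therefore $\beta$ can be taken from a finite set, depending only on $d$ in the first case and on $d,\kappa,\delta$ in the second. In both cases $\Pi_\beta$ is the graph of a matrix $Z'$ bounded in terms of the same parameters.

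Put $\Phi=\Theta+\Delta^{-1}Z'\Delta^{-1}$, and let $h$ be the least common denominator of $\beta$. The integer vectors $h(v_j'+\sum_k\ell_j\ell_k\beta_{jk}v_k)$ span the graph of $\Phi$; write them as $(c_j,\Phi c_j)$. Thus $\Phi$ is rational, and the vectors $\Delta^{-1}c_j/\ell_j$ and $\ell_j\Delta\gamma_j$ are bounded. Evaluating $Q$ gives $\gamma_j\cdot c_k=h\delta_{jk}$. So the $\Delta\gamma_j$ form a bounded basis of $\R^D$ inside $\Delta\Gamma_\Phi$, and $|\det(c_j)|$ is comparable to $R^d\ell_1\cdots\ell_d\asymp\N(R)^2$. Finally $q_\Phi^2\le|\det(c_j)|$. If $h=1$, the new vectors and the $v_j$ form a hyperbolic basis of $\Z^{2D}$. Then the $c_j$ generate $L_\Phi$, and equality holds.
\end{proof}

For each $(\Theta,R)$ we fix the data of part (1) once and for all.

We will use cutoff functions $\phi_L$, $L\ge1$. They are real, smooth, supported in $[-2L,2L]$, and satisfy
\begin{equation}\label{eq:cut}
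\sum_{k\in\Z}\phi_L(x+k)^2=1,\qquad|\phi_L|\lesssim L^{-1/2},\qquad|\phi_L'|\lesssim L^{-3/2}.
\end{equation}
Choose $\phi_1$ supported in $[-1,1]$ and put $\phi_L(x)=\lceil L\rceil^{-1/2}\phi_1(x/\lceil L\rceil)$.

It remains to say what accuracy means.

\begin{defn}\label{def:approx}
A {\em matrix polynomial} is a finite sum $H=\sum_wh_w\otimes w$, where $w$ runs over the free group on $d$ generators and the $h_w$ are square matrices of a common size. Put $\Lip(H)=\sum_w|w|\,\|h_w\|$, where $|w|$ is the word length. A $d$-tuple $u$ of $N\times N$ unitaries is an {\em $\varepsilon$-approximant of size $N$} if
$$d_H\big(\sigma(H(u)),\sigma(H(U))\big)\le\varepsilon\Lip(H)$$
for every self-adjoint $H$. Here $U$ is the generating tuple of $A_\Theta$ and $d_H$ is the Hausdorff distance.
\end{defn}

\section{Vector Bundles as Matrix Models}

A {\em bundle} is a smooth Hermitian vector bundle of finite rank over $\T^D=\R^D/\Z^D$ with a unitary connection $\nabla$. Its curvature is $\Omega(y,y')=[\nabla_y,\nabla_{y'}]/2\pi\ii$, for $y,y'\in\R^D$. Let $u(E)$ be the $d$-tuple of holonomies at $0$ around the first $d$ coordinate circles. For $x,\chi\in\R^D$ let $E^{x,\chi}$ be the pullback of $E$ under translation by $x$, with $2\pi\ii\,\chi\cdot y$ added to $\nabla_y$. Up to isomorphism it depends only on $(x,\chi)$ modulo $\Z^{2D}$.

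For a smooth bundle map $g$ put $|\nabla g|_R=\sup_{|y|\le1}\|\nabla_{\Delta y}g\|_\infty$. Let $\rho_R(E,E')$ be the infimum of $|\nabla g|_R$ over unitary maps $g:E\to E'$. For tuples of the same size let $\dist(u,u')$ be the minimum of $\max_j\|gu_jg^*-u_j'\|$ over unitaries $g$. Integration along the circles gives
\begin{equation}\label{eq:hol}
\dist(u(E),u(E'))\le\rho_R(E,E')/R .
\end{equation}
Both distances satisfy the triangle inequality. For direct sums they are at most the maximum over the summands.

\begin{defn}
A nonzero bundle $E$ is a {\em $\kappa$-model at scale $R$} if
\begin{itemize}
\item[(M1)] $\operatorname{rank}E\le\kappa\N(R)$;
\item[(M2)] $\|\Omega(\Delta y,\Delta y')-\Delta y\cdot\Theta\Delta y'\|\le\kappa$ for $|y|,|y'|\le1$;
\item[(M3)] $\rho_R(E^{x,\chi},E)\le\kappa$ for all $x,\chi$.
\end{itemize}
\end{defn}

Condition (M3) is a metric relative of Mukai's semi-homogeneity \cite{Mu}. Conditions (M2) and (M3) persist when $R$ is decreased. Integrating the curvature over coordinate squares, and using \eqref{eq:hol}, we see that $u=u(E)$ satisfies
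\begin{equation}\label{eq:rel}
\|u_ju_k-\e(\Theta_{jk})u_ku_j\|\le2\pi\kappa/R^2,\qquad\dist((z_ju_j)_j,u)\le\kappa/R
\end{equation}
for all scalars $z_j$ of modulus one.

Let $S=K^0(\T^D)$. Sending $[E]$ to the mean of $\operatorname{tr}\exp\Omega$ identifies $S$ with the lattice spanned by the forms $dx_I$, where $I\subset\{1,\dots,D\}$ has even cardinality. The constant term is the rank, written $\rk$. We regard an antisymmetric matrix $Z$ as the form $\sum_{j<k}Z_{jk}dx_jdx_k$. On $S\otimes\R$ put
$$\|\xi\|_R=|\Delta^*(\exp(-\Theta)\wedge\xi)|,$$
where the $dx_I$ are orthonormal. By (M2),
\begin{equation}\label{eq:CW}
\|[E]\|_R\le C(1+\kappa)^D\operatorname{rank}E .
\end{equation}

Here are the basic examples. Let $u$ be an irreducible $\Phi$-tuple, with $\Phi$ rational. The sections of $E_\Phi$ are the functions $s:\R^D\to\mathbb C^{q_\Phi}$ with
$$s(x+m)=\e(\tfrac12x\cdot\Phi m)u(m)^*s(x)\qquad(m\in\Z^D),$$
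and $\nabla_y=\partial_y+\pi\ii\,x\cdot\Phi y$. The curvature is $\Phi$, so $[E_\Phi]=q_\Phi\exp\Phi$. Multiplication by $z\mapsto\e(\frac12z\cdot\Phi x)$ is a connection preserving isomorphism $E_\Phi^{x,\Phi x}\cong E_\Phi$. If $\Phi$ is $\kappa$-good, every pair can be written as
\begin{equation}\label{eq:dec}
(x,\chi)=(y,\Phi y)+(m,k)+(0,\chi'),\qquad m,k\in\Z^D,\quad|\Delta\chi'|\le\kappa .
\end{equation}
Hence $E_\Phi$ is a $2\pi\kappa$-model.

Let $E_0=E_\Phi$ for the $\Phi$ of Lemma \ref{lem:good}(1), and let $B$ be its C$^*$-algebra of endomorphisms. It consists of the continuous matrix functions with $b(x+m)=u(m)^*b(x)u(m)$, and $\nabla b$ is the ordinary derivative. Expanding in the basis $u(m)$ and then in Fourier series, we see that the functions $\e((k-\Phi m)\cdot x)u(m)$ span a dense subspace. They multiply projectively in $(m,k)$ and are scalar constants for $(m,k)=(c_j,\Phi c_j)$. So $B$ is generated by
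$$w_j(x)=\e(\gamma_j\cdot x)u(a_j)\qquad(1\le j\le D).$$
Since $a_j\cdot\Phi a_k\equiv-a_j\cdot\gamma_k$ modulo $\Z$, these form a $\Psi$-tuple with
\begin{equation}\label{eq:Psi}
\Psi_{jk}=-a_j\cdot\gamma_k=O\big(1/(\ell_j\ell_k)\big).
\end{equation}
The matrix $\Psi$ is antisymmetric because $Q(v_j,v_k)=0$.

For $t\in\R^D$ let $\alpha_t$ be translation of $B$ by $\sum_jt_jc_j/\ell_j$. Then $\alpha_t(w_j)=\e(t_j/\ell_j)w_j$. Thus $B\cong A_\Psi$, and $\alpha$ is its gauge action, viewed as an action of the possibly very large torus
$$T=\prod_{j=1}^D\R/\ell_j\Z .$$
By Lemma \ref{lem:good}(1), the $\Delta^{-1}c_j/\ell_j$ form a bounded basis with bounded dual basis. So $|\nabla b|_R$ is comparable to the Lipschitz constant of $t\mapsto\alpha_t(b)$.

Let $\cK$ denote the compact operators on $\ell^2$. A smooth projection $p\in B\otimes\cK$ has a range $E_p\subset E_0\otimes\ell^2$, which we give the compressed connection. This identifies $K_0(B)$ with $S$. The canonical trace of $p$ is $\tau(p)=\operatorname{rank}E_p/q_\Phi$.

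\begin{lem}\label{lem:emb}
For every $\kappa$-model $E$ there is a smooth projection $p\in B\otimes\cK$ with $|\nabla p|_R\lesssim1+\kappa$ and $\rho_R(E,E_p)\lesssim1+\kappa$.
\end{lem}

\begin{proof}
It suffices to find an isometry $V:E\to E_0\otimes\ell^2$ with $|\nabla V|_R\lesssim1+\kappa$ and to put $p=VV^*$. Lift both bundles to $\R^D$ and trivialize them by parallel transport along rays from $0$. The connection form at $z$ is then $y\mapsto2\pi\ii\int_0^1t\,\Omega_{tz}(z,y)\,dt$. Let $V_0(z):E_z\to(E_0)_z\otimes\ell^2$ be an isometry which is constant in these trivializations. By (M2), $\|\nabla_{\Delta y}V_0(z)\|\lesssim(1+\kappa)|\Delta^{-1}z|$ for $|y|\le1$.

Put $\phi(z)=\phi_R(z_1)\cdots\phi_R(z_d)\phi_1(z_D)$. For $\chi\in[0,1]^D$ define a bundle map over $\T^D$ by
$$s_\chi(x)=\sum_{z\in x+\Z^D}\phi(z)\e(\chi\cdot z)V_0(z).$$
By Parseval's identity and \eqref{eq:cut}, $s=(s_\chi)_\chi$ is an isometry into $E_0\otimes\ell^2\otimes L^2([0,1]^D)$, and $\|(\nabla_{\Delta y}-2\pi\ii\,\chi\cdot\Delta y)s\|\lesssim1+\kappa$. Choose a step function $\gamma(\chi)\in\Gamma_\Phi$ with $|\Delta(\chi-\gamma(\chi))|\le C$. For $\gamma\in\Gamma_\Phi$ there is a unitary $w_\gamma\in B$ with $\nabla_yw_\gamma=2\pi\ii(\gamma\cdot y)w_\gamma$. Then $V=(w_{\gamma(\chi)}^*s_\chi)_\chi$ works.
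\end{proof}

\section{Existence and Uniqueness of Models}

We obtain uniform constants by working with an arbitrary sequence $(\Theta_i,R_i)$ at once. Let $B_i$ and $T_i$ be the corresponding algebras and tori. Let
$$\cB,\qquad\cB^s,\qquad\cC,\qquad\cC^s$$
be the C$^*$-algebras of bounded sequences $(b_i)$ in $B_i$, $B_i\otimes\cK$, $C(T_i)$, $C(T_i,\cK)$, respectively, for which $t\mapsto(\alpha_tb_i)_i$ is norm continuous on $\R^D$. In the last two cases $\alpha$ is translation. The group $G=\prod_iT_i$ acts on all four algebras. We regard $M_k(\cB)$ as the corner of $\cB^s$ cut by a constant projection $1_k$, and likewise for $\cC$. A projection $p\in\cB^s$ is {\em homogeneous} if $g(p)\sim p$ (Murray-von Neumann) for every $g\in G$.

\begin{lem}\label{lem:dict}
Let $p,p'$ be sequences of smooth projections with $|\nabla p_i|_{R_i}$ and $|\nabla p_i'|_{R_i}$ bounded.
\begin{enumerate}
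\item $p\sim p'$ in $\cB^s$ if and only if $\rho_{R_i}(E_{p_i},E_{p_i'})$ is bounded.
\item $p$ is homogeneous if and only if the $E_{p_i}$ satisfy {\rm(M3)} with a common constant.
\end{enumerate}
\end{lem}

\begin{proof}
A unitary $E_{p_i}\to E_{p_i'}$ is a partial isometry $v=p_i'vp_i$ with covariant derivative $p_i'(\partial v)p_i$. This differs from $\partial v$ by the bounded term $(\partial p_i')v+v\,\partial p_i$. That proves one direction of (1). For the other, approximate a partial isometry in $\cB^s$ by a smooth element $h$, and use $p'hp(ph^*p'hp)^{-1/2}$.

For (2), note that $E_{p_i}^{x,\Phi_ix}\cong E_{p_i(\cdot+x)}$. By \eqref{eq:dec}, the best constant in (M3) differs by $O(1)$ from $\sup_t\rho_{R_i}(E_{\alpha_tp_i},E_{p_i})$, which is finite for each $i$. Now apply (1); for necessity choose $g_i$ nearly attaining this supremum.
\end{proof}

We pass from $\cB$ to $\cC$ by Rieffel deformation. The following facts are in \cite[Chapters 5, 7 and 10]{Ri}. Fix a skew-symmetric operator $J$ on $\R^{2D}$. There is a functor $\mathcal A\mapsto\mathcal A_J$ on C$^*$-algebras with continuous $\R^{2D}$-actions and equivariant $*$-homomorphisms, and deformation by $-J$ is its inverse. The algebras $\mathcal A$ and $\mathcal A_J$ have the same smooth elements, on which a homomorphism agrees with its deformation. Closed invariant ideals deform to closed invariant ideals. Eigenvectors with frequencies $k,k'$ have their product multiplied by $\e(-k\cdot Jk')$.

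Moreover $\mathcal A\rtimes\R^{2D}\cong\mathcal A_J\rtimes\R^{2D}$, by an explicit formula which commutes with equivariant homomorphisms \cite[Theorem 2.1]{Ne}. Connes' Thom isomorphism \cite{Co} therefore gives a natural isomorphism $\iota:K_0(\mathcal A)\to K_0(\mathcal A_J)$.

Take for $J$ the standard symplectic matrix. Let $(t,t')\in\R^{2D}$ act in the $i$th coordinate by $\alpha_{t+Z_it'}$, where $Z_i$ is a suitable fixed multiple of the matrix $(\ell_j\ell_k\Psi_{jk})$ belonging to $(\Theta_i,R_i)$. Then $C(T_i)_J=B_i$ and $C(T_i,\cK)_J=B_i\otimes\cK$, and Fourier coefficients are preserved. By \eqref{eq:Psi} the $Z_i$ are bounded, so a sequence is continuous for this action exactly when it is continuous for $\alpha$. Our four algebras are thus the products of their coordinates in the above category. An invertible functor preserves products, so
$$\cC_J=\cB,\qquad(\cC^s)_J=\cB^s .$$
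These identifications, and $\iota$, commute with $G$ and with the coordinate maps. Below, an {\em invariant} ideal is a closed ideal invariant under $\R^{2D}$.

\begin{lem}\label{lem:ideal}
Let $p\in\cB^s$ be a homogeneous projection with all $p_i\ne0$ and $\tau(p_i)\le\kappa$. Then $p$ and $1_1$ generate the same closed ideal.
\end{lem}

\begin{proof}
We may assume that $p$ is smooth. Let $a$ be the same element viewed in $\cC^s$, and let $\mathcal J$ be the invariant ideal it generates. The closed ideal generated by a projection is automatically invariant. So $g(a)\in\mathcal J$ for all $g\in G$, and we must show that $\mathcal J$ is the closed ideal generated by $1_1$.

We use equicontinuous partitions of unity $\sum_c\psi_c^2=1$ on $\bigsqcup T_i$, subordinate to cubes of a small fixed size. The cubes can be divided into $2^D$ families, each consisting of disjoint cubes.

By Plancherel's theorem, the mean over $T_i$ of the squared Hilbert-Schmidt norm $\|a_i(x)\|_2^2$ is $\tau(p_i)$. Fix a dense sequence $(t_j)_{j\ge1}$ in $\R^D$ and choose $y_i\in T_i$ with $\sum_j2^{-j}\|a_i(y_i+t_j)\|_2^2\le\kappa$. Let $\mu_k$ denote the $k$th singular value. The elements $b$ such that
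$$\sup_i\mu_k(b_i(y_i+t))\to0\quad(k\to\infty),\quad\text{locally uniformly in }t,$$
form an invariant ideal. It contains $a$ by equicontinuity, hence it contains every $g(a)$. So $\sup_i\mu_k(a_i(x_i))\to0$ for every choice of $x_i\in T_i$. As each $a_i(T_i)$ is compact in $\cK$, it follows that $\mu_k(a_i(x))\to0$ uniformly in $i$ and $x$.

Thus $a$ can be approximated by sums $\sum_c\psi_c^2\,b_c1_kb_c'$ with uniformly bounded constant operators $b_c,b_c'\in\cK$. Each family contributes $(\sum\psi_cb_c)1_k(\sum\psi_cb_c')$. So $a$ lies in the ideal generated by $1_1$.

Conversely, we claim that for some $r$, every ball of radius $r$ in every $T_i$ contains a point where $\|a_i\|\ge1/r$. Suppose not. Since no $a_i$ vanishes, we can pass to a subsequence and find $y_i$ with $a_i(y_i+t)\to0$ locally uniformly in $t$. This condition also defines an invariant ideal, so it holds for every $g(a)$. Hence $\|a_i\|\to0$, that is, $a$ is in the closure of the finitely supported sequences. Then so is $p$, which is absurd.

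By the claim, a finite sum $b\in\mathcal J$ of translates $\alpha_t(a^*a)$ satisfies $\|b_i(x)\|\ge2\varepsilon$ everywhere, for some $\varepsilon>0$. If the cubes are small, there are unit vectors $\eta_c$ with $\langle b\eta_c,\eta_c\rangle\ge\varepsilon$ on the support of $\psi_c$. Regard $\eta_c$ as the rank one operator sending the first basis vector to $\eta_c$, and put $z=\sum\psi_c\eta_c$ for each family. The sum of the $2^D$ elements $z^*bz$ dominates $\varepsilon1_1$. So $1_1\in\mathcal J$.
\end{proof}

The group $K_0(\cC)$ is an instance of uniform K-theory \cite{En}. The last step of the next proof, from bounded real primitives to bounded integral ones, follows an idea of \cite[Section 3]{CDMW}.

\begin{lem}\label{lem:tors}
If $x\in K_0(\cC)$ is fixed by $G$ and vanishes in each $K^0(T_i)$, then $x$ has finite order.
\end{lem}

\begin{proof}
Divide $T_i$ into unit cubes, with vertex group $T_i^0$. Let $Y_0$ be the Stone-\v Cech compactification of $\bigsqcup T_i^0$. The spectrum of $\cC$ is $Y=(Y_0\times\R^D)/\Z^D$. Filter $Y$ by the preimages of the skeleta of $\T^D$. The $k$th stratum consists of $\binom Dk$ copies of $Y_0\times(0,1)^k$, and $Y_0$ is totally disconnected. The usual cellular argument shows that $\check H^*(Y;\Z)$ is the cohomology of the bounded integral cubical cochains on $\bigsqcup T_i$. The Chern character $K^0(Y)\otimes\mathbb Q\to\check H^{\rm even}(Y;\Z)\otimes\mathbb Q$ is a natural isomorphism \cite[V.3]{Ka}.

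Let $c=(c_i)$ be a bounded integral cocycle representing a nonzero multiple of one component of the character of $x$. It suffices to find a bounded integral primitive of $c$. Since $H^*(T_i;\Z)$ has no torsion, $c_i=\delta a_i$ with $a_i$ integral. For each $g\in\prod T_i^0$, the cocycle $gc-c$ has a bounded real primitive. Choose $g_i$ to maximize the least sup norm of a real primitive of $g_ic_i-c_i$. We conclude that all the cocycles $tc_i-c_i$, $t\in T_i^0$, have real primitives with a common bound. The average of the $tc_i$ is a translation invariant coboundary. Its sums over coordinate subtori vanish, so it is zero. Averaging the primitives gives $c_i=\delta b_i$ with $b_i$ real and uniformly bounded.

The real cocycles on $T_i$ are spanned by the coboundaries of single cells together with cocycles $h_I$. Here $h_I$ is the indicator of the cells with direction set $I$ whose base vertex has $t_j=0$ for $j\in I$. At any cell, the absolute values of these integral cocycles add up to at most $2D+1$. Expand $a_i-b_i$ in them and round the coefficients. This gives an integral cocycle $z_i$ with $\|a_i-b_i-z_i\|_\infty\le2D+1$. Then $(a_i-z_i)$ is the required primitive.
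\end{proof}

\begin{prop}[Uniqueness]\label{prop:uniq}
For every $\kappa$ there are $M$ and $\kappa'$, depending only on $d$ and $\kappa$, such that any two $\kappa$-models at scale $R$ with $[E]=[E']$ satisfy $\rho_R(E^{\oplus M},E'^{\oplus M})\le\kappa'$.
\end{prop}

\begin{proof}
Otherwise there is a sequence of counterexamples $(\Theta_i,R_i,E_i,E_i')$ for $M=i!$ and $\kappa'=i$. Lemmas \ref{lem:emb} and \ref{lem:dict} turn them into homogeneous projections $p,p'\in\cB^s$, whose traces are bounded by (M1). By Lemma \ref{lem:ideal}, both are equivalent to full projections in some $M_k(\cB)$. The class $[p]-[p']\in K_0(\cB)$ is fixed by $G$ and vanishes in each coordinate. By Lemma \ref{lem:tors}, transported by $\iota$, it has a finite order $h$.

Put $P=p^{\oplus h}$ and $P'=p'^{\oplus h}$. Then $P\oplus1_k\sim P'\oplus1_k$ for some $k$. By fullness there is $j$ such that $1_k$ is subequivalent to both $P^{\oplus j}$ and $P'^{\oplus j}$. In a direct sum of $2j$ terms, each equal to $P$ or $P'$, any one term can be switched, because $j$ of the others are equal. Hence $P^{\oplus2j}\sim P'^{\oplus2j}$. By Lemma \ref{lem:dict}, $\rho_{R_i}(E_i^{\oplus2jh},E_i'^{\oplus2jh})$ is bounded. Since $2jh$ divides $i!$ for large $i$, this is a contradiction.
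\end{proof}

For existence we need a basis of $S$ adapted to the scale. Put $\ell_I=\prod_{j\in I}\ell_j$. Let $\beta_I\in K^0(T)$ have Chern character $dt_I/\ell_I$, and put
$$\xi_I=\iota(\beta_I)\in K_0(B)=S .$$
As $I$ runs over the $2^d$ even subsets, these form a basis of $S$.

\begin{lem}\label{lem:basis}
\begin{enumerate}
\item There is $k_0=k_0(d)$ such that $t\xi_I+k_0[E_0]$ is the class of a $C$-model whenever $t\in\Z$ and $|t|\le\ell_I$.
\item For real $t_I$ we have $\|\sum_It_I\xi_I\|_R\asymp\N(R)\max_I|t_I|/\ell_I$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Otherwise, since we may always add copies of $E_0$, there are a fixed $I$ and a sequence $(\Theta_i,R_i,t_i)$ such that $t_i\xi_I+k[E_0]$ is not the class of an $i$-model for any $0\le k\le i$.

We claim that $(t_i\beta_I)_i$ comes from a $G$-fixed class $x\in K_0(\cC)$. This is clear for $I=\emptyset$. Otherwise, expansion in mixed radix writes $t_i$ as a sum of $|I|$ products $\prod_{j\in I}s_j$ of integers with $|s_j|\le\ell_j$. Such a multiple of $\beta_I$ is the pullback of $dx_I$ under the $1$-Lipschitz homomorphism $T_i\to\T^I$, $y\mapsto(s_jy_j/\ell_j)_{j\in I}$. A sequence of these maps defines a $*$-homomorphism $C(\T^I)\to\cC$. Composition with $g\in G$ changes it by a sequence of translations of $\T^I$. These lift to a bounded sequence in $\R^I$, so the homotopy class is unchanged. This proves the claim.

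Write $\iota(x)=[p]-[1_k]$, with $p$ a smooth projection over $\cB$. For $y\in T_i$ let $h_i(y)$ be the least positive integer $h$ with
$$\rho_{R_i}(E_{\alpha_yp_i}\oplus E_0^{\oplus h},E_{p_i}\oplus E_0^{\oplus h})\le h .$$
Each $h_i$ is bounded; let $g_i$ maximize it. As $[g(p)]=[p]$, Lemma \ref{lem:dict}(1) bounds these maxima by a single $h$. So $p\oplus1_h$ is homogeneous, and the bundles $E_{p_i}\oplus E_0^{\oplus h}$ satisfy (M3) uniformly. They satisfy (M1) uniformly since $p$ is a finite matrix. They satisfy (M2) uniformly since compression changes the curvature by a term quadratic in $\nabla p_i$. This contradicts the choice of the sequence.

(2) By (1) and \eqref{eq:CW}, the vectors $\ell_I\xi_I/\N(R)$ are bounded for $\|\cdot\|_R$. Every index lies in $2^{d-1}$ even subsets, and multiplication by $\exp(-\Theta)$ is unipotent. So $S$ has covolume $R^{d2^{d-1}}$, and these vectors span a parallelepiped of volume
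$$\big(R^d\ell_1\cdots\ell_d/\N(R)^2\big)^{2^{d-1}}\asymp1 .\qedhere$$
\end{proof}

Put $S_R(\kappa)=\{\xi\in S:\ \rk\xi\ge\N(R),\ \|\xi\|_R\le\kappa\N(R)\}$.

\begin{prop}[Existence]\label{prop:exist}
For every $\kappa$ there are $M$ and $\kappa'$, depending only on $d$ and $\kappa$, such that $M\xi$ is the class of a $\kappa'$-model at scale $R$ for every $\xi\in S_R(\kappa)$.
\end{prop}

\begin{proof}
For $I\neq\emptyset$ write $dx_I=\omega_1\cdots\omega_r$ as a product of coordinate $2$-forms. Then $1+t\,dx_I$ is the average of $\exp(\epsilon_1t\omega_1+\epsilon_2\omega_2+\dots+\epsilon_r\omega_r)$ over the signs with $\epsilon_1\cdots\epsilon_r=1$. So every bounded even form with constant term $1$ is a convex combination of at most $C$ forms $\exp Z$ with $Z$ bounded.

Put $t_0=\rk\xi/(2\operatorname{rank}E_0)\ge c$. Apply the last remark to the form $\Delta^*(\exp(-\Theta)\wedge(\xi-t_0[E_0]))$, divided by its constant term $\frac12\rk\xi$. Then approximate each $Z$ using Lemma \ref{lem:good}(2). For any $\delta>0$ we obtain
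$$\Big\|\xi-\sum_{j=0}^{r}t_j[E_j]\Big\|_R\le\delta\N(R),\qquad t_j\ge0,\quad r\le C,$$
where $E_1,\dots,E_r$ are models with a constant depending only on $d,\kappa,\delta$. If $M$ is large in terms of these parameters, then $\zeta=M\xi-\sum_j\lfloor Mt_j\rfloor[E_j]\in S$ has norm at most $2M\delta\N(R)$. By Lemma \ref{lem:basis}(2), $\zeta$ is a sum of at most $C(M\delta+1)$ elements $t\xi_I$ with $|t|\le\ell_I$. Choose $\delta$ small and then $M$ large, so that $Ck_0(M\delta+1)\le\lfloor Mt_0\rfloor$. We can then assign $k_0$ copies of $[E_0]$ to each of these elements. By Lemma \ref{lem:basis}(1), $M\xi$ is the class of a direct sum of boundedly many models with bounded constants.
\end{proof}

\section{A Pimsner-Voiculescu Construction in Every Dimension}

Put $\vartheta=\exp\Theta$, so that $\rk\vartheta=\|\vartheta\|_R=1$. For $\rk\xi>0$ define the {\em slope}
$$\slope_R(\xi)=\|\xi-(\rk\xi)\vartheta\|_R/\rk\xi .$$
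Every nonempty even subset contains an index at most $d$. Therefore
\begin{equation}\label{eq:slope}
\slope_R(\xi)\le(R/R')\slope_{R'}(\xi)\qquad(R\le R').
\end{equation}
Let $W(R)=C_0\sup_{1\le r\le R}\N(r)$. This is nondecreasing and comparable to $\N(R)$. By Lemma \ref{lem:basis}(2) we can fix $C_0\ge1$ so that $2^{d+2}\sum_I\ell_I\|\xi_I\|_R\le W(R)$. In particular every point of $S\otimes\R$ is within $W(R)$ of $S$. Our matrix summands will be indexed by elements of
$$P_R=\{\xi\in S:\ 6W(R)\le\rk\xi\le18W(R),\ \slope_R(\xi)\le1\}.$$
In the proofs we write $W=W(R)$.

\begin{lem}\label{lem:split}
If $R'\ge2R$, every $\xi\in P_{R'}$ is a sum of elements of $P_R$.
\end{lem}

\begin{proof}
We have $\slope_R(\xi)\le\frac12$ and $\rk\xi\ge6W$, so we may assume $\rk\xi>18W$. Choose $k$ with $x=\rk\xi/k\in[8W,16W]$. Choose $z_j\in S$ within $W$ of $j\xi/k$, with $z_0=0$ and $z_k=\xi$. Each $z_{j+1}-z_j$ has rank in $[6W,18W]$ and slope at most $(x/2+2W)/(x-2W)\le1$.
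\end{proof}

The set $P_R$ can be very large, but a short list of its elements suffices.

\begin{lem}\label{lem:list}
There is $C_1=C_1(d)$ with the following property. For every $R\ge1$ and every integer $s\ge1$ there is $\mathcal L\subset P_R$, with at most $2^{d+2}s$ elements, such that every $\xi\in S$ with
$$\slope_R(\xi)\le1/C_1,\qquad\rk\xi\ge C_1s\,\nu(R)^{1/s}\N(R)$$
is a sum of elements of $\mathcal L$, repetitions allowed.
\end{lem}

\begin{proof}
Put $h=2^{d+1}$, and let $b\ge2$ be the least integer with $b^s\ge h\ell_1\cdots\ell_d$. Then $b\lesssim\nu(R)^{1/s}$. Obtain $\eta\in S$ by rounding the coordinates of $12W\vartheta$ in the basis $\xi_I$ to nearest integers. Let $\mathcal L$ consist of
$$\eta,\qquad\eta\pm h\ell_I\xi_I,\qquad\eta+b^j\xi_I\quad(j\ge0,\ b^j<h\ell_I).$$
These are within $W$ of $12W\vartheta$, so they belong to $P_R$.

Given $\xi$, put $k=\lfloor\rk\xi/12W\rfloor$ and write $\xi-k\eta=\sum t_I\xi_I$. We have $\|\xi-12kW\vartheta\|_R\lesssim(1+k/C_1)W$. So for large $C_1$, Lemma \ref{lem:basis}(2) gives $|t_I|\le\frac14k\ell_I+\frac12k\le\frac34k\ell_I$. Write $t_I=y_Ih\ell_I+r_I$ with $0\le r_I<h\ell_I$, and expand $r_I$ in base $b$. This expresses $\xi-k\eta$ as a sum of at most $\frac38k+2^d(1+sb)\le k$ vectors of the form $\pm h\ell_I\xi_I$ or $b^j\xi_I$. Add one copy of $\eta$ to each, and use the remaining copies by themselves.
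\end{proof}

The next result realizes every such identity by matrices. The error does not depend on the number of summands.

\begin{prop}\label{prop:decomp}
There is $M=M(d)$, and for each $R\ge1$ and $\xi\in P_R$ a tuple $u_R(\xi)$ of size $M\rk\xi$ which is the holonomy of a $C$-model at scale $R$, with the following property. If $R'\ge2R$, $\xi\in P_{R'}$ and $\xi=\eta_1+\dots+\eta_k$ with $\eta_j\in P_R$, then
$$\dist\big(u_{R'}(\xi),\,u_R(\eta_1)\oplus\dots\oplus u_R(\eta_k)\big)\le C/R .$$
\end{prop}

\begin{proof}
Fix a large $\kappa=\kappa(d)$, so that in particular $P_R\subset S_R(\kappa)$. By Proposition \ref{prop:exist} choose, for every $R$ and $\xi\in S_R(\kappa)$, a model $E_R(\xi)$ of class $M_1\xi$. By Lemma \ref{lem:N}, a direct sum of at most $\kappa$ of these, at scales in $[R,4R]$, is a $C$-model at scale $R$. Let $M_2$ be given by Proposition \ref{prop:uniq} for this constant. Put $M=M_1M_2$ and $u_R(\xi)=u(E_R(\xi)^{\oplus M_2})$. By \eqref{eq:hol} we have:
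\begin{itemize}
\item[$(*)$] Two direct sums of at most $\kappa$ such tuples, at scales in $[R,4R]$ and with the same total class, are within $C/R$.
\end{itemize}

Choose $R=r_0<\dots<r_n=R'$ with consecutive ratios in $[2,4]$. By Lemmas \ref{lem:split} and \ref{lem:N}, every element of $P_{r_{j+1}}$ is a sum of at most $\kappa$ elements of $P_{r_j}$. Split $\xi$ repeatedly in this way and apply $(*)$ at each step. The errors add up to at most $\sum_jC/r_j\le2C/R$. This proves the assertion for {\em some} decomposition $\xi=\eta_1'+\dots+\eta_{k'}'$ in $P_R$.

It remains to compare the two decompositions. If $\rk\xi\le72W$, use $(*)$. Otherwise put $\bar\xi=\xi/\rk\xi$, so that $\|\bar\xi\|_R\le2$. The Steinitz lemma \cite{GS} says that vectors of norm at most $1$ in an $r$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $r$. Apply it to the vectors $\eta_j-(\rk\eta_j)\bar\xi$, and to their primed analogues. After reordering, every partial sum $z$ of either decomposition satisfies $\|z-(\rk z)\bar\xi\|_R\lesssim W$.

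Choose an integer $m$ with $x=\rk\xi/m\in[36W,72W]$. Put $z_0=0$ and $z_m=\xi$. For $0<j<m$ let $z_j$ be a partial sum with $|\rk z_j-jx|\le9W$, taken from the first decomposition if $j$ is even and from the second if $j$ is odd. The increments $z_{j+1}-z_j$ have rank at least $18W$ and norm $O(W)$, so they lie in $S_R(\kappa)$. Each decomposition is now cut into blocks of at most $27$ terms, and the sum of a block is one increment or the sum of two consecutive ones. Apply $(*)$ to all blocks simultaneously. Both direct sums are then within $C/R$ of $\bigoplus_ju_R(z_{j+1}-z_j)$.
\end{proof}

\begin{thm}\label{thm:AF}
There is $C=C(d)$ such that the following holds for every $\Theta$. Let $R_n\ge1$ be real numbers and $s_n\ge1$ integers with
\begin{equation}\label{eq:growth}
\N(R_{n+1})\ge C\,s_n\,\nu(R_n)^{1/s_n}\N(R_n)\qquad(n\ge1).
\end{equation}
Then $A_\Theta$ embeds unitally in an AF algebra $\overline{\bigcup F_n}$, $F_1\subset F_2\subset\cdots$, in such a way that:
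\begin{enumerate}
\item $F_n$ is a sum of at most $Cs_n$ matrix algebras, each of size at most $C\N(R_n)$;
\item $F_n$ contains unitaries $u_j^{(n)}$ with $\|U_j-u_j^{(n)}\|\le C/R_n$ for $1\le j\le d$.
\end{enumerate}
In particular, for $s_n=1$ we have $\operatorname{rank}F_n\lesssim\N(R_n)$.
\end{thm}

\begin{proof}
Let $\mathcal L_n$ be the list of Lemma \ref{lem:list} for $(R_n,s_n)$. Put
$$\tilde F_n=\bigoplus_{\xi\in\mathcal L_n}M_{M\rk\xi}(\mathbb C),\qquad u^{(n)}=\bigoplus_{\xi\in\mathcal L_n}u_{R_n}(\xi).$$
If $C$ is large, \eqref{eq:growth} and Lemma \ref{lem:N} force $R_{n+1}\ge\max(2,C_1)R_n$. By \eqref{eq:slope}, \eqref{eq:growth} and Lemma \ref{lem:list}, each element of $\mathcal L_{n+1}$ is a sum of elements of $\mathcal L_n$. Proposition \ref{prop:decomp} gives unital $*$-homomorphisms $\varphi_n:\tilde F_n\to\tilde F_{n+1}$ with $\|\varphi_n(u_j^{(n)})-u_j^{(n+1)}\|\lesssim1/R_n$. Note that the factor $M$ is the same at all levels.

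Let $F_n$ be the image of $\tilde F_n$ in the inductive limit; it is the sum of some of the summands. The $u_j^{(n)}$ converge to unitaries $U_j'$ at the rate $O(1/R_n)$. By \eqref{eq:rel}, $U'$ is a $\Theta$-tuple, so it defines a unital $*$-homomorphism on $A_\Theta$. The second estimate in \eqref{eq:rel}, applied to each summand, shows that $\|H((z_jU_j')_j)\|=\|H(U')\|$ for every polynomial $H$. So the kernel is invariant under the gauge action. The gauge average of a nonzero positive element of $A_\Theta$ is a nonzero scalar. Hence the kernel is zero.
\end{proof}

\begin{cor}\label{cor:all}
Put $\nu^*(R)=\max_{1\le r\le R}\nu(r)$. Every $A_\Theta$ has a unital AF embedding such that, for each $R\ge1$, some $F_n$ satisfies
$$\max_j\dist(U_j,F_n)\lesssim1/R,\qquad\operatorname{rank}F_n\lesssim\N(R)\log^2(2\nu^*(R)).$$
\end{cor}

\begin{proof}
Take $R_1=1$ and $s_n=\lceil\log(2\nu(R_n))\rceil$. Let $R_{n+1}$ be the least number $2^jR_n$, $j\ge1$, satisfying \eqref{eq:growth}. By Lemma \ref{lem:N}, $\N(R_{n+1})\lesssim s_n\N(R_n)$. Hence $\nu(R_{n+1})\lesssim s_n^2\nu(R_n)$ and $s_{n+1}\lesssim s_n$. If $R_n\le R<R_{n+1}$, use $F_{n+1}$, whose rank is $O(s_n^2\N(R))$.
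\end{proof}

\section{Computing Spectra in Noncommutative Tori}

As in \cite{B}, Theorem \ref{thm:AF} gives approximations of spectra and pseudospectra. For one prescribed accuracy there is a more direct route, which produces explicit matrices. It rests on a cutoff argument of the kind used to prove H\"older continuity in $\Theta$ (cf.\ \cite{AMS,HR,GPSS}). In this section $\T^r$ is written multiplicatively.

\begin{lem}\label{lem:inter}
Let $X$ be a $\Xi$-tuple on $\mathcal H$ and $X'$ a $\Xi'$-tuple on $\mathcal H'$, both of length $r\le2d$, with $\dim\mathcal H\le\dim\mathcal H'$. Suppose that $L_j\ge1$ and $|\Xi_{jk}-\Xi_{jk}'|\lesssim1/(L_jL_k)$. Then there is an isometry $V:\mathcal H\to L^2(\T^r;\mathcal H')$ with $\|X_j'V-z_jVX_j\|\lesssim1/L_j$, where $z_j$ is the $j$th coordinate function.
\end{lem}

\begin{proof}
Take any isometry $V_0:\mathcal H\to\mathcal H'$. Put $\phi(m)=\prod_j\phi_{L_j}(m_j)$ and $V=\sum_m\phi(m)z^{-m}X'(m)V_0X(m)^*$. By Parseval's identity $V$ is an isometry. Shifting $m$ by the $j$th unit vector $\epsilon_j$ gives
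$$\|X_j'VX_j^*-z_jV\|^2=\sum_m\big|\phi(m-\epsilon_j)\e(\tfrac12\epsilon_j\cdot(\Xi'-\Xi)m)-\phi(m)\big|^2 .$$
The phase is $1+O(1/L_j)$ on the support, so the sum is $O(L_j^{-2})$ by \eqref{eq:cut}.
\end{proof}

Write $\sigma^{(\varepsilon)}(X)=\{\lambda:\|(\lambda-X)^{-1}\|\ge1/\varepsilon\}$ for the pseudospectrum, with infinite norm on the spectrum.

\begin{thm}\label{thm:upper}
Let $\Phi$ be as in Lemma \ref{lem:good}(1), and let $u^0$ consist of the first $d$ members of an irreducible $\Phi$-tuple. Its size is comparable to $\N(R)$. For a matrix polynomial $H$ put $\varepsilon_R=C\Lip(H)/R$.
\begin{enumerate}
\item For each $\varepsilon>0$,
$$\sigma^{(\varepsilon)}(H(u^0))\subset\sigma^{(\varepsilon+\varepsilon_R)}(H(U))\subset\sigma^{(\varepsilon+2\varepsilon_R)}(H(u^0)).$$
\item If $H(u^0)$ and $H(U)$ are normal, then $d_H(\sigma(H(u^0)),\sigma(H(U)))\le\varepsilon_R$.
\end{enumerate}
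\end{thm}

\begin{proof}
Represent $U$ faithfully on $\ell^2(\Z^d)$ by the regular representation. Let $(X,X')$ be $U$ and the infinite ampliation of $u^0$, in either order. For $z\in\T^d$ there is a unitary $g_z$, measurable in $z$, with
\begin{equation}\label{eq:gauge}
\|X_j'g_z-\bar z_jg_zX_j'\|\lesssim1/R .
\end{equation}
For $U$, use multiplication by a character. For $u^0$, use a monomial in the $\Phi$-tuple and the density of $\Delta\Gamma_\Phi$.

Composing the isometry of Lemma \ref{lem:inter} with $(g_z)$ gives an isometry $V$ with $\|X_j'V-VX_j\|\lesssim1/R$. So $\|H(X')V-VH(X)\|\le\varepsilon_R$, and the same holds for $H^*$. Hence the quantities $\inf_{\|\eta\|=1}\|(\lambda-H)\eta\|$ for $U$ and for $u^0$ differ by at most $\varepsilon_R$, and likewise for the adjoints. The smaller of the infima for an operator and its adjoint is $\|(\lambda-H)^{-1}\|^{-1}$. For a normal operator this is the distance from $\lambda$ to the spectrum. Both statements follow.
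\end{proof}

We turn to the lower bound. The idea of tensoring with a conjugate tuple to cancel the commutation phases was used in the study of entropy by Kerr and Li \cite{KL}. Here we also use the almost central monomials provided by \eqref{eq:short}.

\begin{thm}\label{thm:lower}
Let $0<\varepsilon\le1$. The least size of an $\varepsilon$-approximant is comparable to $\N(1/\varepsilon)$. Moreover, suppose that $A_\Theta$ and a finite dimensional $F$ are unital subalgebras of some C$^*$-algebra, and that $\dist(U_j,F)<\varepsilon/2$ for all $j$. Then $\operatorname{rank}F\gtrsim\N(1/\varepsilon)$.
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} and Lemma \ref{lem:N}. In the last statement, polar decomposition gives unitaries of $F$ within $\varepsilon$ of the $U_j$. They form an $\varepsilon$-approximant of size $\operatorname{rank}F$. So let $u$ be an $\varepsilon$-approximant of size $N$, and put $R=1/\varepsilon$. We must show that $N\gtrsim\N(R)$.

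Let $u^0$ be as above, of size $q$, and let $(a_j,b_j)\in\Z^{2d}$ be as in \eqref{eq:short}. For $1\le j\le d$ put
$$X_j=\overline{u_j^0}\otimes U_j,\quad L_j=R;\qquad X_{d+j}=1\otimes U_1^{a_{j1}}\cdots U_d^{a_{jd}},\quad L_{d+j}=\ell_j .$$
Modulo $\Z$ and up to sign, the commutation phases of these unitaries are $\Theta_{jk}-\Phi_{jk}$, the coordinates of $b_k-\Theta a_k$, and $a_j\cdot(b_k-\Theta a_k)$. So $X$ is a $\Xi$-tuple with $|\Xi_{jk}|\lesssim1/(L_jL_k)$. Apply Lemma \ref{lem:inter} to the trivial tuple on $\mathbb C$ and to $X$. By averaging over $z$, we find some $z\in\T^{2d}$ and a unit vector $\eta$ with
\begin{equation}\label{eq:eig}
\|(X_j-z_j)\eta\|\lesssim1/L_j\qquad(1\le j\le2d).
\end{equation}

We claim that such a vector exists for every $z$. A gauge transformation of $U$ multiplies $X_{d+j}$ by $\e(\chi\cdot a_j)$, with $\chi\in\R^d$ arbitrary. Given $s\in\R^d$, choose $(x,y)\equiv\sum s_jv_j'$ modulo $\Z^{2d}$ with $|x|_\infty\le1$. Then, modulo $\Z$,
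$$s_j\equiv a_j\cdot y+b_j\cdot x=a_j\cdot(y-\Theta x)+(b_j-\Theta a_j)\cdot x,$$
and the last term is $O(1/\ell_j)$. So the last $d$ coordinates of $z$ can be prescribed. The first $d$ can then be adjusted by applying \eqref{eq:gauge} in the first tensor factor. This proves the claim.

Let $\delta>0$ be small, put $K_j=\lfloor\delta L_j\rfloor$, and discard the indices with $K_j=0$. The trigonometric polynomial
$$f_j(\zeta)=\frac1{2K_j}\sum_{t=1}^{2K_j}|\zeta^t-1|^2$$
satisfies $0\le f_j(\zeta)\le4K_j^2|\zeta-1|^2$. Summing the geometric series shows that $f_j(\e(s))\ge1$ when $\dist(s,\Z)\ge1/(2K_j)$. Regard $H_z=\sum_jf_j(\bar z_jX_j)$ as a self-adjoint matrix polynomial. By \eqref{eq:short}, $\Lip(H_z)\lesssim\delta R$. By \eqref{eq:eig}, $\min\sigma(H_z(U))\lesssim\delta^2$. Hence there is a unit vector $\eta_z\in\mathbb C^q\otimes\mathbb C^N$ with $\langle H_z(u)\eta_z,\eta_z\rangle\lesssim\delta$.

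Let $x_j$ be the unitary obtained from $X_j$ by substituting $u$ for $U$. Cut the circle into $K_j$ equal arcs, and let $z_j$ range over their midpoints. Let $P_{j,z_j}$ be the spectral projection of $x_j$ for the arc around $z_j$. Then $\|(1-P_{j,z_j})\eta_z\|^2\lesssim\delta$. Let $k_z$ be the product of the $P_{j,z_j}$ in a fixed order. For a small $\delta=\delta(d)$ we have $\|k_z\eta_z\|\ge\frac12$. On the other hand, summing over one index at a time gives $\sum_zk_z^*k_z=1$. Taking traces,
$$qN\ge\tfrac14\prod_jK_j\gtrsim R^d\ell_1\cdots\ell_d\asymp\N(R)^2 .$$
Since $q\lesssim\N(R)$, the proof is complete.
\end{proof}

The lower bound concerns the whole class of matrix polynomials. The spectrum of one particular operator may be easier to approximate.

\begin{rem} {\em Rotation algebras.}
Let $d=2$ and let $\theta=\Theta_{12}$ be irrational, with $q_n\le R<q_{n+1}$. Then $\sqrt{\nu(R)}$ counts the points of the unimodular lattice $\{(m/R,R(k-m\theta))\}$ in $[-1,1]^2$. This lattice has a primitive vector of length comparable to $\max(q_n/R,R/q_{n+1})\le1$. Therefore
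$$\N(R)\asymp\min(R^2/q_n,\ q_{n+1}).$$
This gives the cost of every accuracy, including those which fall inside a large partial quotient. At size comparable to $q_n$ one gets error $O(1/q_n)$, in place of the $O(1/q_{n-1})$ of \cite{B}.
\end{rem}

\begin{rem} {\em Typical parameters.}
For $d\ge2$ the mean of $\sqrt{\nu(R)}$ over $\Theta$ is $O(1)$. For $d=2$ this follows from the count just described. For $d\ge3$, let $m$ be a nonzero multiple of a primitive vector $m'$. Then $\Theta m$ is uniformly distributed on the subtorus $\{x:m'\cdot x\in\Z\}$, whose volume is $|m'|$. So the mean of $\nu(R)$ is $O(1+R^{2-d}\sum_{|m'|_\infty\le R}|m'|^{-2})=O(1)$.

By Fatou's lemma and the Borel-Cantelli lemma, almost every $\Theta$ has $\liminf\nu(R)<\infty$ and $\nu(R)=O(\log^3R)$ for large $R$. For such $\Theta$, Theorem \ref{thm:AF} gives an embedding with
$$\dist(U_j,F_n)\le C_\Theta(\operatorname{rank}F_n)^{-2/d},$$
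and the loss in Corollary \ref{cor:all} is $O((\log\log R)^2)$ for large $R$. By Theorem \ref{thm:lower}, no $\Theta$ admits a better exponent than $2/d$.
\end{rem}

\begin{rem} {\em Schr\"odinger operators with several frequencies.}
Let $1,\omega_1,\dots,\omega_b$ be rationally independent. A Schr\"odinger operator on $\ell^2(\Z)$ whose potential is a trigonometric polynomial with these frequencies lies in a simple torus of dimension $b+1$. Here $\nu(R)$ is a product of counts in two dual lattices, and Poisson summation gives
$$\N(R)\asymp R^b\cdot\#\{(m,k)\in\Z\times\Z^b:\ |m|\le R,\ |k-m\omega|_\infty\le1/R\}.$$
For $b\ge2$ and almost every $\omega$, the count is $1$ for large $R$, by the Borel-Cantelli lemma. Matrices of size at most $N$ then give the spectrum within $C_\omega\Lip(H)N^{-1/b}$.
\end{rem}

\begin{rem} {\em Implementability.}
The matrices of Theorem \ref{thm:upper} are found by lattice reduction in dimension $2d$ and a finite search. They can be taken with one nonzero entry in each row, by inducing from a maximal commuting group of monomials. The connecting maps of Theorem \ref{thm:AF} are less explicit, since section 4 argues by contradiction and gives no value for the constant. Also, unlike the embedding of \cite{PV}, ours is not claimed to induce an isomorphism on $K_0$.
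\end{rem}

\end{document}
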